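# Worst-Case Optimal Trial Distributions for the Autologistic Model and Other Multiparameter Spin Models

Claude

*Autonomous unpublished manuscript*

Liang, Liu, and Carroll (2007) used stochastic approximation Monte Carlo (SAMC) to build one trial distribution that serves an autologistic model at many parameter values. In this article we determine how good such a distribution can be, in the worst case and up to constant factors. Consider $q$ spins and a fixed number $d\ge2$ of sufficient statistics with values in $\{0,\dots,n\}$, and put $\Psi=n^{d(d-1)/(d+1)}q^{d/(d+1)}$. Some mixture of $O(\Psi)$ members of the model has importance weights $O(\Psi)$ over the entire parameter space. For $C\log n\le q\le n^2$, there are models in which no trial distribution does better. For the autologistic model on $N$ sites with at most 12 neighbors each, the worst-case order is $N^{4/3}$. It is $\min\{N\sqrt r,N^{4/3}\}$ when the parameters are bounded by $r\ge\log^3N$. The extremal graphs are specially constructed, and the interaction is repulsive. For general statistics in the same range of $q$, $\Psi$ also gives, up to logarithms, the number of exact reweighted draws needed to learn all ratios of normalizing constants to a fixed small relative error.

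KEY WORDS: Autologistic model; Cooling schedule; Importance sampling; Lattice polytope; Lower bound; Shtarkov sum.

## 1. INTRODUCTION

Consider a family of distributions on $\mathcal X=\{-1,1\}^q$ of the form

$$p_\beta(x)=e^{\beta\cdot T(x)}/Z(\beta),\qquad \beta\in\mathbb R^d,\tag{1}$$

where $T$ takes values in $\{0,\dots,n\}^d$. Write $g(t)=\#\{x:T(x)=t\}$ for the density of states. The autologistic model on a graph with $N$ sites has

$$T_1(x)=\sum_i x_i,\qquad T_2(x)=\sum_{\text{edges }ij}x_ix_j.\tag{2}$$

Translating $T$ does not change (1), so bounded degree gives $d=2$, $q=N$, and $n=O(N)$. Likelihood calculations involve many values of $\beta$, and one would like a single trial distribution $p^*$ for which all the weights $p_\beta/p^*$ are small. Existing constructions follow two approaches.

The first approach reweights configurations by a function of $T$. It includes the algorithm of Wang and Landau (2001) and the SAMC algorithm of Liang, Liu, and Carroll (2007), hereafter LLC. A flat histogram has largest weight equal to the number of attained values of $T$, which can be $(n+1)^d$. SAMC allows other histograms, and these can be better. For $d=1$ and $\beta$ of one sign, the $1/k$ ensemble of Hesselbo and Stinchcombe (1995) has weights $O(q)$.

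The second approach mixes members of the family (Geyer 1996). LLC (sec. 5.2) mixed 231 autologistic distributions placed on a lattice, and Roy and Evangelou (2018) proposed numerical criteria for choosing components. A worst-case theory is available for $d=1$. Up to logarithms, a cooling schedule needs only $\sqrt q$ members (Štefankovič, Vempala, and Vigoda 2009), and learning the normalizing function to accuracy $\epsilon$ costs $\min\{q,n^2\}/\epsilon^2$ draws from the family (Harris and Kolmogorov 2020). Recent work treats a single ratio (Guo, Liu, Yang, Yin, and Zhang 2026) or a given finite collection of distributions (Micaletto 2026).

We know of no corresponding result for $d\ge2$ over the whole parameter space. Take $q\asymp n$. Independent observations require weights of order $n^{d/2}$ (Rissanen 1996). Conditioning on $d-1$ statistics and using a cooling schedule for the last gives the upper bound $n^{d-1/2}$, up to logarithms.

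In this article we show that the worst-case order is neither of these. It is $n^{d^2/(d+1)}$, with no logarithmic factor. Mixtures of the kind used by LLC attain this order when their components are well placed. No trial distribution improves on it, and for $d=2$ the obstruction occurs within the autologistic model itself.

Section 2 describes the upper bound, and Section 3 gives the matching examples. Section 4 considers the cost of learning the normalizing constants, and Section 5 discusses the scope of the results. Formal statements and proofs are in the Appendix. Throughout, $d\ge2$ is fixed, and $c$, $C$, and all implied constants depend only on $d$.

## 2. UNIVERSAL TRIAL DISTRIBUTIONS

Let $B_r=\{\beta\in\mathbb R^d:\|\beta\|_\infty\le r\}$, where $r=\infty$ is allowed. We use three measures of the size of a model.

* *Weight bound.* $S(r)$ is the least $M$ for which some distribution $p^*$ satisfies $p_\beta\le Mp^*$ for all $\beta\in B_r$. This is the bounded-weight requirement of LLC (sec. 4), imposed on all targets together.
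* *Mixture size.* $m(r)$ is the least number of points $\beta_i\in B_r$ such that $p_\beta\le e^2\max_ip_{\beta_i}$ for all $\beta\in B_r$.
* *Dominant values.* $\phi(r)$ is the number of values $t$ such that $P_\beta(T=t)\ge0.9$ for some $\beta\in B_r$.

As observed by Shtarkov (1987), $S(r)=\sum_x\sup_{\beta\in B_r}p_\beta(x)$, and the best $p^*$ is proportional to the summand. This $p^*$ is a function of $T$, so it corresponds to one choice of the desired sampling distribution in SAMC. The formula gives

$$0.9\,\phi(r)\le S(r)\le e^2m(r).\tag{3}$$

Theorem A.1 states that every model has $m(r)\le C\Psi_r$ for $r\ge q/n$, where

$$\Psi_r=\min\left\{(nr)^{(d-1)/2}q^{1/2},\ \ n^{d(d-1)/(d+1)}q^{d/(d+1)}\right\}.\tag{4}$$

For finite $r$, the components are chosen as follows.

*The selection rule.*

1. For each attained value $t$, let $\beta_t$ maximize $\beta\cdot t-\log Z(\beta)$ over $B_r$.
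2. Choose a maximal set $Y$ of attained values such that
$$(\beta_t-\beta_{t'})\cdot(t-t')\ge1\quad\text{for all distinct }t,t'\in Y.\tag{5}$$
3. Use the equally weighted mixture of the $p_{\beta_t}$, $t\in Y$.

*Remark.* At $r=q/n$, (4) is at most $q^{d/2}$, the classical order for approximating a convex function by affine pieces (Dudley 1974; Bronshteyn and Ivanov 1975). The new features are the growth in $r$ and the level at which it stops. Large parameters push $T$ into caps near the boundary of its convex support. Roughly, there is room for $(n^d/W)^{(d-1)/(d+1)}$ caps with $W$ lattice points each, and each cap needs at most $\min\{W,q^{d/2}\}$ components. The product is largest at $W=q^{d/2}$.

A large $\phi(r)$ rules out more than small maximum weights. For any $p^*$, some dominant value has probability at most $1/\phi(r)$, so some target has $E_{p^*}(p_\beta/p^*)^2\ge0.81\,\phi(r)$. Moreover, a weighted sample of fewer than $\phi(r)$ configurations, however generated, assigns probability 0 to an event that some target gives probability at least 0.9.

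## 3. TWO EXTREMAL EXAMPLES

Both examples place the statistic in a thin shell along a paraboloid. Take a positive integer $R$ and numbers $Q,L$ with

$$1\le Q\le L,\qquad L^{d+1}\le c_0R^2Q^d,\qquad c_0=10^{-8}16^{-d}.\tag{6}$$

For $t=(y,z)\in\mathbb Z^{d-1}\times\mathbb Z$ and a real offset $o$, define

$$\rho(t)=Rz-|y|^2-o,\qquad F(\rho)=Q\left(3\rho/L-\rho^2/L^2\right).\tag{7}$$

The *shell* consists of the lattice points with $y\in\{0,\dots,R-1\}^{d-1}$ and $0\le\rho(t)\le L$. On $[0,L]$ we have $0\le F\le2Q$ and $Q/L\le F'\le3Q/L$.

*Example 1.* Let $g$ be proportional to $e^{F(\rho(t))}$ on the shell, up to rounding. For most $y$, the parameter

$$\beta^t=F'(\rho(t))\,(2y,-R)\tag{8}$$

puts almost all the mass on $t=(y,z)$. With suitable scaling, this gives $\phi(r)\ge c\Psi_r$ whenever $C\log n\le q\le n^2$ and $r\ge q/n$ (Theorem A.2).

*Example 2.* For $d=2$, the same behavior can be produced by the statistics (2) on a graph of maximum degree 12. The graph stores the binary digits of a shell point in rigid clusters of spins. Further clusters carry out the computation of $F(\rho)$. The result controls a collection of frustrated triangles, each of which contributes either zero or one bit of entropy. With at most $N$ sites and $r\ge\log^3N$, this gives

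$$\phi(r)\ge c\min\{N\sqrt r,\ N^{4/3}\},$$

which matches (4) (Theorem A.3). The construction uses two standard devices: logic gates encoded by quadratic penalties (e.g., Biamonte 2008) and degree reduction by expanders (Papadimitriou and Yannakakis 1991).

## 4. USE OF THE BOUNDS IN ESTIMATING NORMALIZING CONSTANTS

The selection rule assumes that $Z$ is known. We now count the draws needed to learn it.

A *reweighting procedure* knows $n$, $q$, and $d$, but not $g$. At each step it chooses a function $w\ge0$ on $\{0,\dots,n\}^d$, using its past observations and its own randomness. It then observes an exact draw $t$ with probability proportional to $g(t)w(t)$, or is told that $gw\equiv0$. This covers draws from members of (1), from their mixtures, and from SAMC trial densities whose working function and partition depend only on $T$. An output $\widehat Z$ is *$\epsilon$-accurate* if all log ratios $\log\{Z(\beta)/Z(\beta')\}$, $\beta,\beta'\in\mathbb R^d$, are estimated to within $\epsilon$.

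Suppose that $C\log n\le q\le n^2$ and $2^{-q/4}\le\epsilon\le0.01$. Theorem A.4 shows that the worst-case number of draws lies between

$$c\,\Psi_\infty\,\epsilon^{-2}\log n\qquad\text{and}\qquad C\,\Psi_\infty\left(\epsilon^{-2}\log n+\log^4n\right).\tag{9}$$

The two bounds have the same order when $\epsilon\le(\log n)^{-3/2}$.

For the upper bound we combine Theorem A.1 with sensitivity sampling (Langberg and Schulman 2010) and repeated halving (Cohen et al. 2015). One preliminary draw gives an attained value $t_0$. Rescale $g$ so that $g(t_0)=1$, and put $Z_E(\beta)=\sum_{t\in E}g(t)e^{\beta\cdot t}$. Given draws $t_1,t_2,\dots$ made with weights supported on $E$ and $w(t_0)=1$, we estimate $Z_E$ by

$$\widehat Z(\beta)=\frac{\sum_{i\ge1} e^{\beta\cdot t_i}/w(t_i)}{\#\{i\ge1:t_i=t_0\}}.\tag{10}$$

An estimate in turn defines weights

$$w(t_0)=1,\qquad w(t)=\min\Big\{2^q,\ 2\sup_\beta e^{\beta\cdot t}/\widehat Z(\beta)\Big\}\quad(t\ne t_0).\tag{11}$$

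*The halving algorithm.* Let $I=\lceil\log_2\{20(n+1)^d\}\rceil$, and let $H$ be an integer equal to a sufficiently large constant multiple of $I\Psi_\infty$, rounded up.

1. Set $E_0=\{0,\dots,n\}^d$. For $j<I$, form $E_{j+1}$ by keeping $t_0$ and keeping each other point of $E_j$ independently with probability $1/2$. Start with $\widehat Z(\beta)=e^{\beta\cdot t_0}$.
2. For $j=I-1,\dots,0$:

   a. Define $w$ by (11) on $E_j$, and set it to zero elsewhere.

   b. Make $8H$ successive draws. Whenever a new $t\ne t_0$ appears, find $\widehat g\in[g(t)/4,g(t)]$ by bisection, using weights supported on $\{t_0,t\}$. Replace $w(t)$ by $\min\{w(t),1/\widehat g\}$.

   c. Recompute (10) from $CH\log n$ new draws.
3. Define $w$ by (11), and return (10) computed from $C\Psi_\infty\epsilon^{-2}\log n$ new draws.

## 5. DISCUSSION

For bounded-degree autologistic models, the freedom to choose the desired sampling distribution improves the flat-histogram guarantee $O(N^2)$ to $O(N^{4/3})$, and in general no further. On a fixed box, such as the one used by LLC, (4) gives $O(N)$. Our autologistic lower bound uses special graphs and strong repulsion. We make no such claim for the square lattice or for attractive interactions.

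The bounds in (9) count exact draws. They do not account for mixing times or arithmetic, and the lower bound concerns general statistics observed only through their values. We do not know whether the upper bound can be attained using only draws from members of (1).

## APPENDIX: THEORETICAL RESULTS ON UNIVERSAL TRIAL DISTRIBUTIONS

Section A.1 states the theorems, Section A.2 lists the published results that we use, and Sections A.3–A.6 contain the proofs.

### A.1 Main Theorems

**Theorem A.1.** Let $n,q\ge1$, let $\mathcal X$ be any nonempty set with at most $2^q$ elements, and let $T:\mathcal X\to\{0,\dots,n\}^d$. Then $m(r)\le C\Psi_r$ for $q/n\le r\le\infty$.

**Theorem A.2.** There is a constant $C_0$ such that, if $n\ge2$, $C_0\log n\le q\le n^2$, and $q/n\le r\le\infty$, then some $T:\{-1,1\}^q\to\{0,\dots,n\}^d$ has $\phi(r)\ge c\Psi_r$.

**Theorem A.3.** Let $N$ be sufficiently large and $\log^3N\le r\le\infty$. Over autologistic models on simple graphs with at most $N$ sites and maximum degree at most 12, the largest value of each of $\phi(r)$, $S(r)$, and $m(r)$ is $\Theta(\min\{N\sqrt r,N^{4/3}\})$.

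**Theorem A.4.** Let $n\ge2$, $C_0\log n\le q\le n^2$, and $2^{-q/4}\le\epsilon\le0.01$, with $C_0$ sufficiently large. The least number of draws with which a reweighting procedure can be $\epsilon$-accurate with probability at least $2/3$, for every model (1), lies between the bounds in (9).

### A.2 Existing Results

**(R1)** (Andrews 1963). A full-dimensional polytope of volume $v$ with vertices in $\mathbb Z^d$ has at most $Cv^\gamma$ vertices. Here and below, $\gamma=(d-1)/(d+1)$.

**(R2)** (Marcus, Spielman, and Srivastava 2015). For each $j\ge0$, repeated 2-lifts of $K_{10,10}$ give a simple 10-regular bipartite graph with $20\cdot2^j$ vertices and second adjacency eigenvalue at most 6. By the spectral bound on cuts, any set $U$ of at most half the vertices has at least $2|U|$ edges leaving it.

**(R3)** (Li, Long, and Srinivasan 2001). Let $\mathcal F$ be a class of $[0,1]$-valued functions on a finite set, with pseudo-dimension at most $D$, and let $\alpha,\nu,\delta\in(0,1/2]$. With $O(\alpha^{-2}\nu^{-1}\{D\log(1/\nu)+\log(1/\delta)\})$ independent draws, the empirical means satisfy $|\widehat Ef-Ef|\le\alpha(\widehat Ef+Ef+\nu)$ for all $f\in\mathcal F$, with probability at least $1-\delta$.

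### A.3 Proof of Theorem A.1

The first lemma is a form of the packing argument of Dudley (1974) and Bronshteyn and Ivanov (1975).

**Lemma A.1.** Let $a_i,b_i\in\mathbb R^k$, $k\le d$, satisfy $(a_i-a_j)\cdot(b_i-b_j)\ge1$ for $i\ne j$. Suppose that their $l$th coordinates lie in intervals of positive lengths $\alpha_l$ and $\alpha'_l$, respectively. Then there are at most $C\prod_l(1+\sqrt{\alpha_l\alpha_l'})$ indices.

*Proof.* Rescale the $l$th coordinates of $a$ and $b$ by reciprocal factors so that both lengths become $\sqrt{\alpha_l\alpha'_l}$. Since $|u+v|^2\ge4u\cdot v$, the points $a_i+b_i$ are at mutual distance at least 2. They lie in a box with sides $2\sqrt{\alpha_l\alpha'_l}$, and comparing volumes gives the result. ∎

Let $P=\operatorname{conv}T(\mathcal X)$. For $t\in P$, put

$$K_t=\{v:t+v\in P,\ t-v\in P\},\qquad \kappa(t)=\#(K_t\cap\mathbb Z^d).$$

The sets $t+K_t$ are the regions of Macbeath (1952). They need not be full-dimensional. For any compact convex $K=-K$ and $\lambda\ge1$,

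$$\#(\lambda K\cap\mathbb Z^d)\le(4\lambda+1)^d\,\#(K\cap\mathbb Z^d).\tag{A.1}$$

Indeed, a volume argument in the span of $K$ covers $\lambda K$ by at most $(4\lambda+1)^d$ translates of $K/2$, and lattice points in one translate differ by elements of $K$.

The next lemma is a lattice analogue of the volume bound of Bárány and Larman (1988) for the part of a convex body near its boundary. We use the sampling argument of Clarkson and Shor (1989), with a random coset of a sublattice as the sample.

**Lemma A.2.** For $W\ge1$, at most $Cn^{d\gamma}W^{1-\gamma}$ points $t\in P\cap\mathbb Z^d$ have $\kappa(t)\le W$.

*Proof.* We may assume that $W\le n^d$. Put $W'=(4d+1)^dW$, and choose a prime $p\in[2W',4W']$. For $(a,b)$ uniform on $\mathbb F_p^d\times\mathbb F_p$, let

$$\Lambda=\{y\in\mathbb Z^d:a\cdot y\equiv b\pmod p\}.$$

Let $V$ be the number of vertices of $\operatorname{conv}(P\cap\Lambda)$.

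*Lower bound on $EV$.* Suppose that $t\in P\cap\Lambda$ is not a vertex. By Carathéodory's theorem, it is a convex combination of at most $d+1$ other points of $P\cap\Lambda$. One of these, say $t+v$, has coefficient $\lambda\in[1/(d+1),1)$. The normalized combination of the others is $t-\lambda v/(1-\lambda)\in P$, so $v\in dK_t$. Thus $dK_t$ contains a nonzero lattice vector with $a\cdot v\equiv0$.

If $\kappa(t)\le W$, then $dK_t$ has at most $W'$ lattice points by (A.1). No nonzero one belongs to $p\mathbb Z^d$, since the segment joining it to 0 would contain more than $p$ lattice points. Given $t\in\Lambda$, the vector $a$ is uniform, so $t$ is a vertex with conditional probability at least $1-W'/p\ge1/2$. Hence

$$\#\{t\in P\cap\mathbb Z^d:\kappa(t)\le W\}\le2p\,EV.\tag{A.2}$$

*Upper bound on $EV$.* Let $U_0=\{0,\dots,n\}^d$ and $U_l=U_0+(d+1)ne_l$ for $1\le l\le d$. Any choice of one point from each box is affinely independent, by strict diagonal dominance. Let $\mathcal G$ be the event that $\Lambda$ meets all $d+1$ boxes.

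On $\mathcal G$, a nonempty hull that is not full-dimensional can be enlarged by adding points of $\Lambda$ from these boxes, each outside the current affine hull. This preserves all existing vertices and ends with a full-dimensional polytope in $[0,(d+2)n]^d$. If $a\ne0$, then $\Lambda$ is a coset of a lattice of index $p$, and (R1) gives $V\le C(n^d/p)^\gamma$. If $a=0$, which has probability $p^{-d}$, it gives $V\le Cn^{d\gamma}$. Therefore $E(V1_{\mathcal G})\le C(n^d/p)^\gamma$.

If $p\le n+1$, then $\mathcal G$ fails only when $\Lambda$ is empty. Otherwise, the events $\{y\in\Lambda\}$ are pairwise independent within each box. The count in each box then has mean $\mu=(n+1)^d/p$ and variance at most $\mu$, so $\Pr(\mathcal G^c)\le(d+1)/\mu$. Since $V\le\#(\Lambda\cap U_0)$, the Cauchy–Schwarz inequality gives

$$E(V1_{\mathcal G^c})\le\mu\Pr(\mathcal G^c)+\sqrt{\mu\Pr(\mathcal G^c)}\le2(d+1).$$

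As $p\le Cn^d$, we obtain $EV\le C(n^d/p)^\gamma$. Now apply (A.2). ∎

*Reduction to counting $Y$.* First let $r$ be finite. For $t\in P$, define

$$s(t)=\min_{\beta\in B_r}\{\log Z(\beta)-\beta\cdot t\}.$$

Then $0\le s\le q$, because $\log Z(\beta)\ge\beta\cdot t$ on $P$ and $\log Z(0)\le q$. For attained $t$ and any $t'\in P$, put

$$D(t,t')=s(t)+\beta_t\cdot(t-t')-s(t')\ge0.$$

The left side of (5) equals $D(t,t')+D(t',t)$. By maximality of $Y$, every $x$ has some $t\in Y$ with $D(t,T(x))<1$. This says that

$$p_{\beta_t}(x)\ge e^{-1}\sup_{\beta\in B_r}p_\beta(x).$$

For $r=\infty$, apply the rule with a finite radius at which every supremum is within a factor $e$ of its limit. Such a radius exists because $\mathcal X$ is finite. It therefore suffices to bound $|Y|$, for finite $r$, by a constant times each term of (4).

*The first term.* By Lemma A.1, at most $Cq^{d/2}$ points of $Y$ have $\|\beta_t\|_\infty\le q/n$. Group the others by the range $\varrho<\|\beta_t\|_\infty\le2\varrho$, where $\varrho=2^jq/n<r$, and by a coordinate attaining the norm and its sign.

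Within a group, set $\tau_t=2\varrho/\|\beta_t\|_\infty\in[1,2)$ and $u_t=\tau_t\beta_t$. One coordinate of $u_t$ is constant, and the others lie in $[-2\varrho,2\varrho]$. For distinct members of the group,

$$1\le\tau_tD(t,t')+\tau_{t'}D(t',t)=(u_t-u_{t'})\cdot(t-t')+(\tau_t-\tau_{t'})\{s(t)-s(t')\}.$$

After dropping the constant coordinate, Lemma A.1 bounds the size of the group by $C(n\varrho)^{(d-1)/2}q^{1/2}$. Summing the geometric series gives $|Y|\le C(nr)^{(d-1)/2}q^{1/2}$.

*The second term.* We first show that

$$\#\{Y\cap(y+K_y/2)\}\le Cq^{d/2}\qquad(y\in P).\tag{A.3}$$

If $t$ belongs to this set and $v\in K_y$, then $t\pm v/2\in P$. The inequalities $D(t,t\pm v/2)\ge0$ give $|\beta_t\cdot v|\le2q$. The case $K_y=\{0\}$ is trivial. Otherwise, choose a basis $v_1,\dots,v_k\in K_y$ of the span of $K_y$ with maximal absolute determinant. By Cramer's rule, all points of $K_y$ have coordinates in $[-1,1]$. Lemma A.1, applied to $(\beta_t\cdot v_l)_l$ and the coordinates of $t-y$, proves (A.3).

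Next, if $y=t+v/3$ with $v\in K_t$, then

$$\tfrac23K_t\subset K_y\subset\tfrac43K_t.\tag{A.4}$$

The inclusions follow from $y\pm\frac23u=\frac13(t+v)+\frac23(t\pm u)$ and $t\pm\frac34u=\frac14(t-v)+\frac34(y\pm u)$.

Let $Y_W=\{t\in Y:W\le\kappa(t)<2W\}$, and count the pairs $(t,y)$ with $t\in Y_W$ and $y\in(t+K_t/3)\cap\mathbb Z^d$. By (A.1), each $t$ occurs in at least $13^{-d}W$ pairs. By (A.1) and (A.4), each pair has $\kappa(y)\le CW$ and $t\in y+K_y/2$. Lemma A.2 bounds the number of possible $y$, and (A.3) bounds the number of pairs for each $y$. Lemma A.2 also applies directly to $Y_W$. Together these give

$$|Y_W|\le Cn^{d\gamma}\min\{q^{d/2}W^{-\gamma},\ W^{1-\gamma}\}.$$

Sum over $W=1,2,4,\dots$. Since $0<\gamma<1$, the terms decrease geometrically on both sides of $W=q^{d/2}$. Thus $|Y|\le Cn^{d\gamma}q^{d/(d+1)}$. ∎

### A.4 Proof of Theorem A.2

**Lemma A.3.** Assume (6). At least three quarters of the points $y\in\{0,\dots,R-1\}^{d-1}$, which we call *good*, have the following property for every offset $o$. If $g$ has support $\Sigma$ contained in the shell, and $g/e^{F(\rho)}$ varies by a factor of at most 2 over $\Sigma$, then $P_{\beta^t}(T=t)\ge0.999$ for every $t=(y,z)\in\Sigma$.

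*Proof.* For $t'=t+(v,j)$, write $\delta=\rho(t')-\rho(t)=Rj-2y\cdot v-|v|^2$. From (7) and (8),

$$F(\rho(t'))-F(\rho(t))+\beta^t\cdot(t'-t)=-F'(\rho(t))|v|^2-Q\delta^2/L^2.$$

Put $a=Q/L$ and $b=Q/L^2$, so that $b\le a\le1$. Then $P_{\beta^t}(T\ne t)\le2\Delta(y)$, where

$$\Delta(y)=\sum_{(v,j)\in\mathbb Z^d\setminus\{0\}}\exp\{-a|v|^2-b(Rj-2y\cdot v-|v|^2)^2\}.$$

Let $y$ be uniform. For $v\ne0$, the residue of $2y\cdot v$ modulo $R$ is uniform on the multiples of $h=\gcd(R,2v_1,\dots,2v_{d-1})\le2|v|$. Hence

$$E\sum_j e^{-b\delta^2}=\frac hR\sum_{i\in\mathbb Z}e^{-b(hi-|v|^2)^2}\le\frac{2|v|+\sqrt{\pi/b}}R.$$

For $v=0$, the sum over $j\ne0$ satisfies the same final bound. Using $2|v|e^{-a|v|^2/2}\le2/\sqrt b$, we get

$$E\Delta(y)\le\frac4{R\sqrt b}\left(1+\sqrt{2\pi/a}\right)^{d-1}\le\frac{4^dL^{(d+1)/2}}{RQ^{d/2}}\le10^{-4}.$$

By Markov's inequality, $\Delta(y)\le4\cdot10^{-4}$ for at least three quarters of the $y$. ∎

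To prove the theorem, set

$$R=\left\lfloor c_1\min\Big\{n,\big((nr)^{d+1}/q\big)^{1/(2d)}\Big\}\right\rfloor,\qquad Q=c_2q,\qquad L=(c_0R^2Q^d)^{1/(d+1)}.$$

Choose $c_1$ small, then $c_2\le1/20$ small, and then $C_0$ large. The minimum in the definition of $R$ is at least $\sqrt q$. Thus $1\le Q\le c_0R^2$, and (6) holds.

For $o$ uniform on $[0,R)$, each $y$ has on average $L/R$ shell points above it. Fix an offset for which the number of shell points with good $y$ is at least

$$\tfrac34R^{d-2}L\asymp R^{d\gamma}q^{d/(d+1)}\asymp\Psi_r.$$

Since $L\le c_0R^2$, the shell lies in $[0,(d+1)R]^d$. Let $\pi\propto e^{F(\rho)}$ be a probability vector on it. Then

$$\pi(t)\ge e^{-2Q}(n+1)^{-d}\ge2^{-q/2}.\tag{A.5}$$

Round the numbers $2^q\pi(t)$ up or down to integers with sum $2^q$. Assign that many configurations the value $\lambda t$, where $\lambda=\lfloor n/\{(d+1)R\}\rfloor\ge1$. The relative rounding error is at most $2^{-q/2}$. By Lemma A.3, $\lambda t$ is dominant at the parameter $\beta^t/\lambda$ whenever $y$ is good. Finally, for small $c_1$,

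$$\|\beta^t/\lambda\|_\infty\le\frac{CQR^2}{Ln}\le\frac{C(qR^{2d})^{1/(d+1)}}n\le r.\qquad∎$$

### A.5 Proof of Theorem A.3

The upper bounds follow from Theorem A.1 and (3). For the lower bounds, assume that $\log^2N\le r\le N^{2/3}$. We construct a graph with at most $C_1N$ sites and $\phi(C_1r)\ge cN\sqrt r$. Applying this with $N'=\lfloor N/C_1\rfloor$ and $r'=\min\{r/C_1,(N')^{2/3}\}$ gives the theorem.

*The shell.* Let $k$ and $h$ be the largest powers of 2 not exceeding $N^{1/6}r^{1/4}$ and $N^{1/2}r^{-1/4}$, respectively. Put

$$R=k^3,\qquad L=4Rh,\qquad o=-3Rh,\qquad\lambda=\lceil N/R\rceil.$$

For large $N$, we have $k\le h\le R\le N$, $L\asymp N\sqrt r$, and $L^3/R^2\asymp N^2$. We may therefore choose $Q\asymp N$, an integer multiple of $\log2$, so that (6) holds.

For integers $0\le a_1,a_2,a_3<k$ and $0\le a_4<h$, define

$$y=k^2a_1+ka_2+a_3,\qquad z=ka_1^2+2a_1a_2+a_4.$$

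Then

$$Rz-y^2=Ra_4-2k^2a_1a_3-(ka_2+a_3)^2\in(-3Rh,Rh).$$

These are distinct shell points, with $h$ of them above each $y\in\{0,\dots,R-1\}$. Call this set $\Sigma$. For $t=(y,z)\in\Sigma$ with $y\ge R/2$, we use the autologistic parameter $(\eta,-J)$, where

$$\eta=\frac{F'(\rho(t))\,y}{8\lambda},\qquad J=\frac{F'(\rho(t))\,R}{4\lambda}.\tag{A.6}$$

Uniformly in such $t$, we have $J\asymp r$ and $J/4\le\eta\le J/2$.

*The circuit.* The integer $\mathcal E=\lfloor F(\rho)/\log2\rfloor=O(N)$ is obtained from $a_1,\dots,a_4$ by a bounded number of additions, subtractions, multiplications, and shifts of $O(\log N)$-bit integers. It is therefore computed from their binary digits by a NAND circuit with $G=O(\log^2N)$ wires, counting inputs and gate outputs. We keep only enough output digits to represent the largest value of $\mathcal E$.

For bits $b,b',b''$, the polynomial

$$\Pi=bb'+2bb''+2b'b''-2b-2b'-3b''+3$$

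is zero if $b''=1-bb'$ and is at least 1 otherwise. Put $K=\lceil C_2N/r\rceil$, with $C_2$ to be chosen. Write the bit on wire $i$ as $(1+u_i)/2$. Then

$$4\lambda z+4K\sum_{\rm gates}\Pi=\text{constant}+\sum_{0\le i<l\le G}c_{il}u_iu_l\qquad\text{when }u_0=1.$$

The $c_{il}$ are integers, and $\ell=\sum|c_{il}|=O(\lambda R+KG)=O(N)$.

*The graph.* For each $i=0,\dots,G$, take a graph from (R2), called cluster $i$. It is *aligned with value $u_i$* if its left spins equal $u_i$ and its right spins equal $-u_i$. Add the following attachments.

1. Join the left side of cluster $i$ to cluster $l$ by $|c_{il}|$ edges. Use the left side of cluster $l$ if $c_{il}>0$, and its right side otherwise.
2. For the input wire giving the digit of $y$ with place value $2^j$, attach $8\lambda2^j$ leaves on the right.
3. For the output wire with place value $2^j$, attach $2^j$ triangles on the left and $2^j$ leaves on the right. A triangle consists of a cluster vertex and two new sites.
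4. Attach $5\ell$ leaves on the right of cluster 0.

Choose each cluster just large enough that no vertex is used by two attachments. The graph is simple, has $O(N)$ sites, and has maximum degree at most 12.

We now condition successively on four events, each of conditional probability $1-o(1)$, uniformly over the parameters (A.6).

*Leaves and triangles.* Given the cluster spins, these pieces are independent. A leaf attached to a spin $u$ has a unique most probable state, which contributes $(-u,-1)$ to $(T_1,T_2)$. A triangle attached to $u$ has $2^{(1+u)/2}$ most probable states, each contributing $(1-u,-1)$. Every other state has log weight smaller by at least $2\eta$. Since $Ne^{-2\eta}\to0$, we may condition on all pieces being in most probable states. We then sum over those states.

*Alignment.* Map each cluster to a nearest aligned state, which changes at most half of its spins. Suppose that $D$ spins change in total. By (R2), the log weight from edges inside clusters increases by at least $4JD$. Each changed spin loses at most $2J$ through its attachment. Hence the unaligned configurations mapped to a given aligned one have total relative weight at most

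$$(1+e^{-2J})^{O(N)}-1=o(1).$$

We may condition on alignment.

*The reference cluster.* Changing $u_0$ from $-1$ to $1$ increases the log weight by at least $10\ell\eta-2\ell J\ge\ell J/2$. We may condition on $u_0=1$. An aligned cluster has spin sum zero, so now

$$T_1=\text{constant}+16\lambda y,\qquad T_2=\text{constant}+4\lambda z+4K\sum\Pi.$$

A wire assignment whose output wires represent the integer $j$ has multiplicity $2^j$.

*The gates.* For a given input, the incorrect wire assignments have total weight at most $2^{G+O(N)}e^{-4JK}$ times that of the correct one. Neither the constant in this $O(N)$ nor the lower bound $J\ge cr$ depends on $C_2$. The ratio is thus $o(1)$ when $C_2$ is large, and we may condition on all gates being correct.

Under the resulting distribution, $T$ is a fixed injective affine function of a point $t'=(y',z')\in\Sigma$. This point has probability proportional to

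$$2^{\mathcal E(t')}\exp(16\lambda\eta y'-4\lambda Jz')=2^{\mathcal E(t')}e^{\beta^t\cdot t'}.$$

Since $e^{F}/2<2^{\mathcal E}\le e^F$, Lemma A.3 applies. At least $R/4$ values $y\ge R/2$ are good. Each gives $h$ values of $T$ that have probability at least $0.999-o(1)$ at their own parameters. There are therefore at least $Rh/4\asymp N\sqrt r$ dominant values. ∎

### A.6 Proof of Theorem A.4

*Lower bound.* Use the vector $\pi$ of Section A.4 with $r=\infty$, omitting the factor $\lambda$. Choose one shell point with good $y$ as a reference. Let $\Phi$ be the set of the other such points, so that $|\Phi|\ge c\Psi_\infty$.

For $\omega\in\{0,1\}^\Phi$, extended by zero elsewhere, normalize $\pi(t)e^{4\epsilon\omega_t}$ and round it to counts $g_\omega$ as before. By (A.5),

$$\log g_\omega(t)=c_\omega+\log\pi(t)+4\epsilon\omega_t+\xi_\omega(t),\qquad|\xi_\omega|\le2^{1-q/2}\le2\epsilon^2.$$

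For $t\in\Phi$ and for the reference point, Lemma A.3 shows that

$$\log Z_\omega(\beta^t)-\log\sum_{t'}\pi(t')e^{\beta^t\cdot t'}-c_\omega$$

is within $0.1\epsilon$ of $4\epsilon\omega_t$. Subtracting the reference value, an $\epsilon$-accurate estimate determines every $4\epsilon\omega_t$ to within $1.2\epsilon$. It thus yields $\widehat\omega$ with $\mathbb P_\omega(\widehat\omega=\omega)\ge2/3$, where $\mathbb P_\omega$ is the law of the whole run.

Let $\omega^t$ be $\omega$ with bit $t$ reversed. All $g_\omega$ have the same support. If a draw has law $\mu$ under $\omega$, then under $\omega^t$ its law is proportional to $\mu e^f$, where $f=\pm4\epsilon1_{\{t\}}+\xi_{\omega^t}-\xi_\omega$. The Kullback–Leibler divergence is

$$\log E_\mu e^{f-E_\mu f}\le E_\mu f^2\le32\epsilon^2\mu(t)+32\cdot2^{-q}.$$

Because $|\Phi|\le2^{q/2}$, the sum over $t$ is at most $64\epsilon^2$. For a procedure using $M$ draws, the chain rule gives

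$$\sum_{t\in\Phi}\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^t})\le64\epsilon^2M.$$

By data processing, each summand is at least $-\frac23\log\mathbb P_{\omega^t}(\widehat\omega=\omega)-\log2$. The average of $\mathbb P_{\omega^t}(\widehat\omega=\omega)$ over $(\omega,t)$ is at most $1/|\Phi|$, because under any fixed model the events that $\widehat\omega$ equals each of its neighbors are disjoint. Jensen's inequality now gives

$$64\epsilon^2M\ge|\Phi|\left(\tfrac23\log|\Phi|-\log2\right)\ge c\Psi_\infty\log n.$$

*Upper bound.* For $E\ni t_0$ and any $t$, define

$$\sigma_E(t)=\sup_\beta g(t)e^{\beta\cdot t}/Z_E(\beta)\in[0,\infty].$$

Theorem A.1, applied to $T^{-1}(E)$, gives $\sum_{t\in E}\sigma_E(t)\le S_*$ for every such $E$, where $S_*=C\Psi_\infty$.

**Lemma A.4.** Suppose that $w$ vanishes off $E$, $w(t_0)=1$, $gw\ge\sigma_E$ on $E$, and $\sum gw\le M$, where $M\ge2$. For $0<\epsilon\le1$ and $0<\delta\le1/2$, the estimate (10) from $CM\epsilon^{-2}\log(M/\delta)$ draws satisfies $\sup_\beta|\log\widehat Z-\log Z_E|\le\epsilon/2$ with probability at least $1-\delta$.

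*Proof.* On the attained values in $E$, the functions $e^{\beta\cdot t}/\{w(t)Z_E(\beta)\}$ take values in $[0,1]$. Their logarithms lie in a translate of a space of dimension at most $d+1$, which bounds their pseudo-dimension. They and $1_{\{t_0\}}$ all have mean $1/\sum gw\ge1/M$. Apply (R3) to this class and to the indicator, with $\nu=1/M$ and $\alpha=\epsilon/100$, and take ratios. ∎

We have $E_I=\{t_0\}$ with probability at least 0.95. For $t\notin E$, we have $\sigma_{E\cup\{t\}}(t)=\sigma_E(t)/\{1+\sigma_E(t)\}$, read as 1 if $\sigma_E(t)=\infty$. Hence $\min\{1,\sigma_E(t)\}\le2\sigma_{E\cup\{t\}}(t)$ for every $t$. Given $E_j$, the set $E_{j+1}\cup\{t\}$ is independent of whether $t$ is kept. Therefore

$$\mathbb E\sum_{t\in E_j}\min\{1,\sigma_{E_{j+1}}(t)\}\le4\,\mathbb E\sum_{t\in E_{j+1}}\sigma_{E_{j+1}}(t)\le4S_*.$$

If $H\ge80IS_*$, then with probability at least 0.95 all $I$ sums on the left are at most $H$. Assume that both events occur.

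Suppose inductively that $\widehat Z$ is within a factor 2 of $Z_{E_{j+1}}$, and write $\sigma=\sigma_{E_{j+1}}$. Nonzero values of $g$ lie in $[2^{-q},2^q]$. Thus step 2a gives

$$\sigma_{E_j}\le\min\{1,\sigma\}\le gw\le4\sigma\qquad\text{on }E_j\setminus\{t_0\}.$$

A correction in step 2b preserves these inequalities and makes $gw\le4\min\{1,\sigma\}$ at the corrected point.

Call an uncorrected point *heavy* if $\sigma>1$. There are at most $H$ heavy points, and all other points together have mass $\sum gw\le5H$. While the total mass exceeds $10H$, each draw corrects a heavy point with probability at least $1/2$. The mass never increases. By a binomial tail bound, it is at most $10H$ after $8H$ draws, except with probability $e^{-H}$. Lemma A.4 with $\epsilon=1$ then completes the induction step.

For the bisection in step 2b, use weights $1$ at $t_0$ and $2^{-u}$ at $t$. A majority vote over $O(\log n)$ draws compares $\log_2g(t)$ with $u$ whenever they differ by more than $1/2$. The error probability can be made smaller than any fixed power of $1/n$. After $O(\log q)$ comparisons, $\log_2g(t)$ is confined to an interval of length 2, as required.

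Step 2 therefore uses $O(IH\log^2n)=O(\Psi_\infty\log^4n)$ draws. With suitable constants, its total failure probability is at most 0.1. In step 3, we have $\sigma_{E_0}\le gw\le4\sigma_{E_0}$ away from $t_0$. Lemma A.4, with $M=4S_*+1$ and $\delta=0.1$, gives an $\epsilon$-accurate output. The total failure probability is at most 0.3. ∎
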